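\documentclass[final]{siamart190516}
\usepackage{amsmath,amssymb,mathrsfs}
\newsiamremark{remark}{Remark}

\newcommand{\sy}{\mathsf{y}}
\newcommand{\spp}{\mathsf{p}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A DPG-type method for constrained optimal control problems with unstable state equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inf-sup constant of an unstable parabolic equation is exponentially small in the time horizon $T$. We give an example in which, as a result, the discretize-then-optimize DPG method returns a small, non-stabilizing control on every sufficiently fine shape-regular mesh, unless the number of elements is exponentially large in $T$. We then propose a Petrov--Galerkin method for constrained linear quadratic problems whose control error bound does not involve the inf-sup constant. Our main result concerns box-constrained distributed control of scalar parabolic equations with any number of unstable modes. On every shape-regular simplicial space-time mesh, the error, the residual estimator, and the best approximation error are equivalent uniformly in $T$, also in norms localized in time by slowly varying exponential weights. We assume a fixed positive control cost, time-independent coefficients, no eigenvalue on the imaginary axis, a connected control region, and uniform local data bounds and a Slater condition. There is no assumption on the active set or on the mesh size.
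\end{abstract}

\begin{keywords}
optimal control, control constraints, optimal test functions, space-time finite elements, unstable parabolic equations, long time horizons, error estimates.
\end{keywords}

\begin{AMS}
49M25, 49N10, 65M15, 65M60.
\end{AMS}

\section{Introduction}\label{sec:intro}

The discontinuous Petrov--Galerkin (DPG) method \cite{DG11,GQ14} and other minimal residual methods inherit the stability of the equation that they discretize. They are quasi-optimal on coarse and locally refined meshes, and their residual estimates the error. F\"uhrer and Fuica \cite{FF} brought the DPG method to linear quadratic optimal control problems with control constraints. They first discretize the state equation and then optimize, and they name parabolic equations as one of the intended applications. Gantner and Stevenson \cite{GS23} follow the same route for a space-time least-squares formulation without control constraints.

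The constants in these works depend on the inf-sup constant $C_b$ of the state equation. The same is true of the theory for Galerkin methods in \cite{GKVW}; see Remark 2.3 there. However, a main purpose of control is to hold a system that is unstable by itself. For a parabolic equation with a growing mode, $C_b$ decays exponentially with the horizon $T$, although the control problem may be well conditioned. One would like a method that inherits the stability of the control problem. Control constraints are an obstacle, because a saturated control does not react to perturbations.

We obtain three results. First, the dependence on $C_b$ is a defect of the method and not of its analysis. For a one-dimensional reaction-diffusion equation with smooth data, the scheme of \cite{FF,GS23} fails on all fine shape-regular meshes with fewer than exponentially many elements (Theorem \ref{thm:barrier}). The control it computes lets the true state grow like $e^T$.

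Second, we modify the scheme within the abstract setting of \cite{FF}. Each equation of the optimality system is tested with a combination of its optimal test functions and the trial functions of the other equation. The control error is then bounded by best approximation errors with a constant independent of $C_b$ (Theorem \ref{thm:abstract}).

Third, and mainly, we consider $\partial_ty-\Delta y+\beta\cdot\nabla y+cy=\chi_\omega u+f$ with $\ta\le u\le\tb$. Suppose that the time-independent spatial operator has no eigenvalue on the imaginary axis, that $\omega$ is connected, that the data are bounded on unit time intervals, and that some strictly admissible control keeps the state bounded. For the pair $\bar\sx$ of state and adjoint state, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:intro}
\tn{\bar\sx-\sx_h}_\rho\eqsim\eta_\rho\eqsim\inf_{\sz_h\in X_h}\tn{\bar\sx-\sz_h}_\rho
\end{equation}
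on every shape-regular simplicial space-time mesh, with constants independent of $T$. Here $\eta_\rho$ is a weighted $L^2$ norm of the residual, and $\rho$ is any weight in time with $|\rho'|\le\mu\rho$ for a fixed $\mu>0$. The method uses neither $\rho$ nor the unstable modes. The choice $\rho(t)=e^{-\mu|t-t_0|}$ shows that poor resolution far from $t_0$ has an exponentially small effect at $t_0$. In particular, for solutions with uniform local Sobolev regularity, the initial part of the control can be computed with a number of unknowns independent of $T$ (Corollary \ref{cor:cost}). This is the part needed in model predictive control. The key step is to show that the constraints are inactive on a set of fixed measure near $t=0$, and that this set is enough to determine all unstable modes of the adjoint state.

The method closest to ours is that of F\"uhrer and Karkulik \cite{FK23}, who couple a least-squares functional with the variational inequality for the control. Their coercivity proof needs weights that grow with the norm of the inverse state operator. Our combination of Galerkin and residual terms follows the idea of Galerkin/least-squares stabilization \cite{HFH}. Bounding the residual first and then using a continuous stability estimate is familiar from ill-posed problems \cite{Bur13}. For long horizons, the closest results are due to Gr\"une, Schaller, and Schiela \cite{GSS19,GSS22}, from whom we take the use of exponential weights. They prove $T$-independent stability and exponential decay of perturbations and of error indicators, including a time-stepping discretization. They leave out control constraints because the required stability results were missing \cite[Section 2.2]{GSS22}. For the related turnpike theory we refer to \cite{BP,TZ}. We are not aware of an earlier estimate of the form \eqref{eq:intro} for unstable equations with control constraints.

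Our constants depend on the control cost, and some of them come from compactness arguments. The control is discretized variationally \cite{Hin05}, and integrals are taken to be exact. In the parabolic application the test space is a product of $L^2$ spaces, which is the least-squares case of the DPG framework.

The paper is organized as follows. Section \ref{sec:prel} collects spaces and weights, and section \ref{sec:ocp} states the control problem. The abstract method is analyzed in section \ref{sec:discrete}. Section \ref{sec:parabolic} contains the proof of \eqref{eq:intro}. In section \ref{sec:examples} we prove the lower bound and the complexity estimate, and examine the assumptions.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation for spaces}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected polytopal Lipschitz domain, let $T\ge1$, and set $Q:=(0,T)\times\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add an index $G$ for those of $L^2(G)$. The operators $\nabla$ and $\dv$ act in space. We use
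\begin{align*}
W(0,T)&:=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega)),\\
Y(Q)&:=\{\sw=(w,\boldsymbol\sigma)\in L^2(0,T;H_0^1(\Omega))\times L^2(Q)^d:\ \partial_tw+\dv\boldsymbol\sigma\in L^2(Q)\},\\
V(Q)&:=L^2(Q)\times L^2(Q)^d\times L^2(\Omega).
\end{align*}
The first component of $\sw\in Y(Q)$ is always denoted by the corresponding italic letter. It belongs to $W(0,T)\subset C([0,T];L^2(\Omega))$. For $s\in\{0,T\}$ we put $E_s\sw:=(w,\boldsymbol\sigma,w(s))\in V(Q)$. Constants hidden in $\lesssim$ and $\eqsim$ never depend on $T$.

\subsection{Weighted norms}

For $\mu\in(0,1]$, a \emph{$\mu$-weight} is a Lipschitz function $\rho:[0,T]\to(0,\infty)$ with $|\rho'|\le\mu\rho$. Then $\rho(t)\le e^{\mu|t-s|}\rho(s)$, and $1/\rho$ is a $\mu$-weight as well. We set
\[
\tn{\sw}_\rho^2:=\int_0^T\rho^2\big(\|w\|_{H^1(\Omega)}^2+\|\boldsymbol\sigma\|^2+\|\partial_tw+\dv\boldsymbol\sigma\|^2\big)\,dt,
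\]
and equip $Y(Q)$ with $\tn{\cdot}_1$. The trace inequality on a unit time interval and the product rule give
\begin{equation}\label{eq:trace}
\max_{t\in[0,T]}\rho(t)\|w(t)\|+\tn{\rho^2\sw}_{1/\rho}\lesssim\tn{\sw}_\rho .
\end{equation}
The third component of an element $\sv\in V(Q)$ will always be attached to a time $s\in\{0,T\}$. Multiplication by $\rho$ acts on it by the factor $\rho(s)$, and we write $\|\sv\|_\rho:=\|\rho\sv\|_{V(Q)}$. The same symbols are used for the product norms of pairs.

\subsection{Approximation spaces}\label{sec:spaces}

Let $\mathscr T$ be a conforming shape-regular simplicial mesh of $Q$, and fix $k\in\mathbb N$. Shape regularity implies $h_K:=\operatorname{diam}K\lesssim1$ for $K\in\mathscr T$. Consider the continuous piecewise polynomials of degree at most $k$ that lie in $Y(Q)$. We let $Y(\mathscr T)$ be this space, or the span of any subset of its nodal basis. Nodal interpolation is denoted by $I_h$. We need a version of the superapproximation property of Nitsche and Schatz \cite{NS74}.

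\begin{lemma}[weighted interpolation]\label{lem:interp}
Let $\rho$ be a $\mu$-weight and $\sw\in Y(\mathscr T)$. Then $I_h(\rho^2\sw)\in Y(\mathscr T)$ and
$\tn{\rho^2\sw-I_h(\rho^2\sw)}_{1/\rho}\lesssim\mu\tn{\sw}_\rho$.
\end{lemma}
\begin{proof}
The first claim holds because vanishing nodal values are preserved. Let $\rho_K$ be the value of $\rho$ at a vertex of $K$, and let $\sg:=(\rho^2-\rho_K^2)\sw$. On $K$ we have $\rho^2\sw-I_h(\rho^2\sw)=\sg-I_h\sg$. By an inverse estimate,
\[
h_K^{-1}\|\sg\|_{L^\infty(K)}+|\sg|_{W^{1,\infty}(K)}\lesssim\mu\rho_K^2\|\sw\|_{L^\infty(K)},
\]
and hence $I_h\sg$ satisfies the same bound. Therefore $\|\sg-I_h\sg\|_{H^1(K)}\lesssim\mu\rho_K^2\|\sw\|_K$. Divide by $\rho_K$, square, and sum over $K$.
\end{proof}

\section{The optimal control problem}\label{sec:ocp}

\subsection{Problem formulation}

We use the setting of \cite{FF} with an additional load. Let $U,Y,V,\mathcal Y$ be real Hilbert spaces, where $U$ and $\mathcal Y$ are identified with their duals. Let $O:Y\to\mathcal Y$ and $D:U\to V'$ be bounded linear operators, and let $B:Y\to V'$ be an isomorphism. Its inf-sup constant $C_b:=\|B^{-1}\|^{-1}$ may be arbitrarily small. Given $\alpha>0$, $\sff\in V'$, $y_d\in\mathcal Y$, and a nonempty closed convex set $U_{ad}\subset U$, the problem is
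\begin{equation}\label{eq:ocp}
\min_{(\sy,u)\in Y\times U_{ad}}J(\sy,u):=\frac12\|O\sy-y_d\|_{\mathcal Y}^2+\frac\alpha2\|u\|_U^2
\quad\text{subject to}\quad B\sy=Du+\sff .
\end{equation}
The reduced cost is continuous and strongly convex, so there is a unique solution $(\bar\sy,\bar u)$.

\subsection{Optimality conditions}

For $\spp\in V$ let $\Lambda(\spp)$ be the projection of $-\alpha^{-1}D^*\spp$ onto $U_{ad}$. For $\sx=(\sy,\spp)$ we define the residuals
\[
r_{st}(\sx):=B\sy-D\Lambda(\spp)-\sff,\qquad r_{adj}(\sx):=B^*\spp-O^*(O\sy-y_d).
\]
By the necessary and sufficient first order conditions \cite[Chapter 2]{Tro}, both residuals vanish at exactly one pair $\bar\sx=(\bar\sy,\bar\spp)$, and $\bar u=\Lambda(\bar\spp)$. Since projections are firmly nonexpansive,
\begin{equation}\label{eq:firm}
-(v,D^*\sq)_U\ge\alpha\|v\|_U^2\qquad\text{for }v=\Lambda(\spp+\sq)-\Lambda(\spp).
\end{equation}

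\section{Discrete approximation}\label{sec:discrete}

Let $Y_h\subset Y$ be finite dimensional, and let $V_h\subseteq V$ be a closed subspace such that
\begin{equation}\label{eq:fortin}
\|B\sw\|_{V'}\le C_\Pi\|B\sw\|_{V_h'}\qquad\forall\sw\in Y_h .
\end{equation}
This holds whenever there is a Fortin operator of norm $C_\Pi$ \cite{GQ14}. The optimal test function $\Theta_h\sw\in V_h$ of $\sw\in Y$ is the Riesz representative of $B\sw|_{V_h}$. Thus $\langle r,\Theta_h\sw\rangle=(r,B\sw)_{V_h'}$ for $r\in V'$.

\subsection{First discretize, then optimize}\label{sec:dto}

Let $U_{ad,h}$ be the intersection of $U_{ad}$ with a closed subspace of $U$, and suppose that it is nonempty. The method of \cite{FF} computes the minimizer $(\sy_h^\circ,u_h^\circ)\in Y_h\times U_{ad,h}$ of $J$ subject to
\begin{equation}\label{eq:dto}
\langle B\sy_h-Du_h-\sff,\Theta_h\sw\rangle=0\qquad\forall\sw\in Y_h .
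\end{equation}
Its discrete inf-sup constant is $C_{b,h}:=\inf_{0\ne\sw\in Y_h}\|B\sw\|_{V_h'}/\|\sw\|_Y$. The next observation shows what can go wrong when $C_{b,h}$ is much larger than $C_b$.

\begin{proposition}[loss of a constraint]\label{prop:loss}
Let $\sv\in V$ with $\|\sv\|_V=1$, and put $\varepsilon:=\|B^*\sv\|_{Y'}$. Let $\sff=(\sv,\cdot)_V$, $y_d=0$, and $0\in U_{ad,h}$. Then
\[
\sqrt\alpha\,\|u_h^\circ\|_U\le\|O\|\Big(\frac{\varepsilon}{C_{b,h}^2}+\frac{C_\Pi\operatorname{dist}(\sv,V_h)}{C_{b,h}}\Big),
\]
whereas $B\sy=Du+\sff$ implies $\varepsilon\|\sy\|_Y\ge1-\|D\|\|u\|_U$.
\end{proposition}
\begin{proof}
Let $\sy_h$ solve \eqref{eq:dto} with $u_h=0$, and let $\sv_h$ be the orthogonal projection of $\sv$ onto $V_h$. Then
\[
\|B\sy_h\|_{V_h'}^2=(\sv,\Theta_h\sy_h)_V=\langle B\sy_h,\sv_h\rangle
\le\varepsilon\|\sy_h\|_Y+C_\Pi\|B\sy_h\|_{V_h'}\|\sv-\sv_h\|_V .
\]
The first claim follows from the definition of $C_{b,h}$ and $J(\sy_h^\circ,u_h^\circ)\le J(\sy_h,0)$. For the second, test the state equation with $\sv$.
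\end{proof}

The infimum of $\varepsilon$ over all $\sv$ is $C_b$. If $\varepsilon$ is tiny, a control with a moderate state must almost satisfy $\langle Du+\sff,\sv\rangle=0$. The optimal test functions need not see this condition. We therefore add approximations of the adjoint state to them.

\subsection{Discrete optimality system}

Let $Z$ be a Hilbert space that is embedded in $Y'$ with norm $C_Z$, and for which $O^*:\mathcal Y\to Z$ is bounded with norm $C_O$. Its role is to provide a computable norm for the adjoint residual. We set
\[
P:=\{\sq\in V:B^*\sq\in Z\},\qquad\|\sq\|_P^2:=\|\sq\|_V^2+\|B^*\sq\|_Z^2,
\]
and note that $\bar\spp\in P$. Choose any finite dimensional space $P_h\subset P$, and numbers $\gamma_1,\gamma_2>0$ with $\gamma_1\|D\|^2\le\alpha$ and $\gamma_2C_O^2\le1$. For $\sx$ and $\sz=(\sw,\sq)$ in $Y\times P$ let
\[
\mathfrak a(\sx;\sz):=\langle r_{st}(\sx),\gamma_1\Theta_h\sw+\sq\rangle+\gamma_2(r_{adj}(\sx),B^*\sq)_Z-\langle r_{adj}(\sx),\sw\rangle .
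\]
The method is to find $\sx_h=(\sy_h,\spp_h)\in X_h:=Y_h\times P_h$ such that
\begin{equation}\label{eq:method}
\mathfrak a(\sx_h;\sz_h)=0\qquad\forall\sz_h\in X_h,
\end{equation}
and to set $u_h:=\Lambda(\spp_h)$.

\begin{theorem}[estimate without the inf-sup constant]\label{thm:abstract}
Assume \eqref{eq:fortin}. Then \eqref{eq:method} has a unique solution, and
\begin{multline*}
\|\bar u-u_h\|_U+\|O(\bar\sy-\sy_h)\|_{\mathcal Y}+\|B(\bar\sy-\sy_h)\|_{V'}+\|B^*(\bar\spp-\spp_h)\|_Z\\
\le C\Big(\inf_{\sw\in Y_h}\|\bar\sy-\sw\|_Y+\inf_{\sq\in P_h}\|\bar\spp-\sq\|_P\Big).
\end{multline*}
The constant depends only on $\alpha,\gamma_1,\gamma_2$ and on upper bounds for $\|B\|$, $C_Z$, and $C_\Pi$.
\end{theorem}
\begin{proof}
Let $\sx-\sx'=(\sw,\sq)$ and $v:=\Lambda(\spp)-\Lambda(\spp')$. The residuals of $\sx$ and $\sx'$ differ by $B\sw-Dv$ and $B^*\sq-O^*O\sw$. The two terms $\langle B\sw,\sq\rangle$ cancel, so that
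\begin{multline*}
\mathfrak a(\sx;\sx-\sx')-\mathfrak a(\sx';\sx-\sx')=-(v,D^*\sq)_U+\|O\sw\|_{\mathcal Y}^2\\
+\gamma_1(B\sw-Dv,B\sw)_{V_h'}+\gamma_2(B^*\sq-O^*O\sw,B^*\sq)_Z .
\end{multline*}
By \eqref{eq:firm}, Young's inequality, and the choice of $\gamma_1,\gamma_2$, this is at least $\mathcal E^2/2$, where
\begin{equation}\label{eq:monotone}
\mathcal E^2:=\alpha\|v\|_U^2+\|O\sw\|_{\mathcal Y}^2+\gamma_1\|B\sw\|_{V_h'}^2+\gamma_2\|B^*\sq\|_Z^2 .
\end{equation}
Since $B$ and $B^*$ are injective and \eqref{eq:fortin} holds, the Lipschitz map $\sx\mapsto\mathfrak a(\sx;\cdot)$ is strongly monotone on the finite dimensional space $X_h$. This gives existence and uniqueness.

Now take $\sx=\sx_h$ and $\sx'=\bar\sx$. Let $\sz_h\in X_h$ and $\mathfrak d:=\|\bar\sx-\sz_h\|_{Y\times P}$. Inserting the first component of $\sz_h$ and using \eqref{eq:fortin} yields $\|B\sw\|_{V'}\lesssim\mathcal E+\mathfrak d$. Hence $\|r_{st}(\sx_h)\|_{V'}+\|r_{adj}(\sx_h)\|_Z\lesssim\mathcal E+\mathfrak d$. As $\mathfrak a(\bar\sx;\cdot)=0$, we conclude from \eqref{eq:method} that
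\[
\tfrac12\mathcal E^2\le\mathfrak a(\sx_h;\sx_h-\bar\sx)=\mathfrak a(\sx_h;\sz_h-\bar\sx)\lesssim(\mathcal E+\mathfrak d)\mathfrak d .
\]
Therefore $\mathcal E\lesssim\mathfrak d$, which proves the estimate.
\end{proof}

This theorem does not bound $\|\bar\spp-\spp_h\|_V$ independently of $C_b$. It also gives neither an a posteriori bound nor local information. These require stability of the control problem itself, which we establish next for parabolic equations.

\section{Unstable parabolic problems}\label{sec:parabolic}

\subsection{Problem formulation and discretization}

Let $\beta\in W^{1,\infty}(\Omega)^d$ and $c\in L^\infty(\Omega)$, with no sign condition. Define $Ay:=-\Delta y+\beta\cdot\nabla y+cy$ and $A^*p:=-\Delta p-\dv(\beta p)+cp$ with homogeneous Dirichlet conditions. Let $\omega,\omega_o\subseteq\Omega$ be nonempty open sets, and put $Q_c:=(0,T)\times\omega$ and $Q_o:=(0,T)\times\omega_o$. For real numbers $\ta<\tb$ we minimize $\frac12\|y-y_d\|_{Q_o}^2+\frac\alpha2\|u\|_{Q_c}^2$ subject to
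\begin{equation}\label{eq:state}
\partial_ty+Ay=\chi_\omega u+f,\qquad y(0)=y_0,\qquad\ta\le u\le\tb\ \text{ in }Q_c .
\end{equation}
The adjoint state and the control satisfy
\begin{equation}\label{eq:adjoint}
-\partial_t\bar p+A^*\bar p=\chi_{\omega_o}(\bar y-y_d),\qquad\bar p(T)=0,\qquad\bar u=\Lambda(\bar p),
\end{equation}
where $\Lambda(p)=\min\{\tb,\max\{\ta,-p/\alpha\}\}$ on $Q_c$.

We take $Y=Y(Q)$, $V=V'=V_h=V(Q)$, $U=L^2(Q_c)$, and $\mathcal Y=L^2(Q_o)$. The data are $Du=(\chi_\omega u,0,0)$, $O\sy=y|_{Q_o}$, and $\sff=(f,0,y_0)$. For $\sw=(w,\boldsymbol\sigma)$ let
\begin{align*}
B\sw&:=(\partial_tw+\dv\boldsymbol\sigma+\beta\cdot\nabla w+cw,\ \boldsymbol\sigma+\nabla w,\ w(0)),\\
B^\dagger\sw&:=(-\partial_tw-\dv\boldsymbol\sigma-\dv(\beta w)+cw,\ \boldsymbol\sigma-\nabla w,\ w(T)).
\end{align*}
This is the first-order formulation of \cite{FK21,GS21}. The operator $B:Y\to V$ is an isomorphism \cite[Theorem 2.3]{GS21}, and so is $B^\dagger$ by time reversal. Integration by parts shows that
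\begin{equation}\label{eq:green}
(B\sw,E_0\sq)_V=(E_T\sw,B^\dagger\sq)_V\qquad\forall\sw,\sq\in Y .
\end{equation}
Let $Z$ consist of the functionals $(\sv,E_T\,\cdot)_V$ with $\sv\in V$, normed by $\|\sv\|_V$. This is well defined because $E_TY$ is dense in $V$. By \eqref{eq:green} we have $P=E_0Y$, and $\|E_0\sq\|_P\eqsim\tn{\sq}_1$. We identify $P$ with $Y$, so that $\bar\sy=(\bar y,-\nabla\bar y)$ and $\bar\spp=(\bar p,\nabla\bar p)$.

With $\gamma_1=\alpha$, $\gamma_2=1$, and $X_h=Y(\mathscr T)^2$, the method \eqref{eq:method} reads
\begin{equation}\label{eq:method_par}
(F(\sx_h),\Theta\sz_h)_{V\times V}=0\qquad\forall\sz_h\in X_h,
\end{equation}
where
\begin{align*}
F(\sy,\spp)&:=\big(B\sy-(\chi_\omega\Lambda(p)+f,0,y_0),\ B^\dagger\spp-(\chi_{\omega_o}(y-y_d),0,0)\big),\\
\Theta(\sw,\sq)&:=\big(\alpha B\sw+E_0\sq,\ B^\dagger\sq-E_T\sw\big).
\end{align*}
In these pairs the first entry is attached to time $0$ and the second to time $T$. The error estimator is $\eta_\rho:=\|F(\sx_h)\|_\rho$. Its square is a sum of integrals over elements and over faces at $t=0$ and $t=T$.

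By \eqref{eq:trace}, the constant in Theorem \ref{thm:abstract} is independent of $T$ without any further hypothesis. For the finer results we assume the following, with fixed $M,\delta>0$.
\begin{itemize}
\item[(A1)] $A$ has no eigenvalue on the imaginary axis.
\item[(A2)] $\omega$ is connected.
\item[(A3)] $\|f\|_{(t,t+1)\times\Omega}+\|y_d\|_{(t,t+1)\times\omega_o}\le M$ for $0\le t\le T-1$.
\item[(A4)] There is a control $u^s$ with $\ta+\delta\le u^s\le\tb-\delta$ whose state $y^s$ satisfies $\|y^s(t)\|\le M$ on $[0,T]$.
\end{itemize}
From now on, constants may depend on $\Omega,\omega,\omega_o,\beta,c,\ta,\tb,\alpha,M,\delta,k$, and the shape regularity. They do not depend on $T$, on the weight, or otherwise on the data and the mesh. They do not depend on $\mu$ until it is fixed in Theorem \ref{thm:main}.

\subsection{Unstable modes}

The operator $A$ is sectorial and has compact resolvent. Let $\cR$ be the spectral projection for its eigenvalues with negative real part. The ranges $H_-$ of $\cR$ and $H_-^*$ of $\cR^*$ are finite dimensional subspaces of $H_0^1(\Omega)$, so both projections extend to $H^{-1}(\Omega)$. By (A1) and \cite[Section 1.5]{Hen}, there is $\nu\in(0,1]$ such that, as operators on $L^2(\Omega)$,
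\begin{equation}\label{eq:dich}
\|e^{-tA}(1-\cR)\|+\|e^{tA}\cR\|\lesssim e^{-\nu t}\qquad\forall t\ge0 .
\end{equation}
The adjoints satisfy the same bound. Below, $0<\mu\le\nu/4$ and $\rho$ is a $\mu$-weight. For $w\in W(0,T)$ we put
\[
\tilde w(t):=w(t)-e^{(T-t)A}\cR w(T),\qquad\hat w(t):=w(t)-e^{tA^*}\cR^*w(0).
\]

\begin{lemma}[stability up to unstable modes]\label{lem:dich}
Assume \textnormal{(A1)}. For $w\in W(0,T)$,
\begin{align}
\|\tilde w(t)\|^2&\lesssim e^{-2\nu t}\|w(0)\|^2+\int_0^Te^{-\nu|t-s|}\|(\partial_tw+Aw)(s)\|_{H^{-1}(\Omega)}^2\,ds,\label{eq:pt1}\\
\|\hat w(t)\|^2&\lesssim e^{-2\nu(T-t)}\|w(T)\|^2+\int_0^Te^{-\nu|t-s|}\|(\partial_tw-A^*w)(s)\|_{H^{-1}(\Omega)}^2\,ds.\label{eq:pt2}
\end{align}
For $\sw\in Y$,
\begin{align}
\|\rho\tilde w\|_Q&\lesssim\|B\sw\|_\rho,&\tn{\sw}_\rho&\lesssim\|B\sw\|_\rho+\rho(T)\|\cR w(T)\|,\label{eq:w1}\\
\|\rho\hat w\|_Q&\lesssim\|B^\dagger\sw\|_\rho,&\tn{\sw}_\rho&\lesssim\|B^\dagger\sw\|_\rho+\rho(0)\|\cR^*w(0)\|.\label{eq:w2}
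\end{align}
\end{lemma}
\begin{proof}
Let $g:=\partial_tw+Aw$. We have $\cR\tilde w(t)=-\int_t^Te^{(s-t)A}\cR g(s)\,ds$. For the stable part, put $t_j:=\max\{t-j,0\}$ for $j\ge0$. Let $w_j$ be the value at $t_j$ of the solution with source $g$ that vanishes at $t_{j+1}$. The energy estimate on this interval gives $\|w_j\|\lesssim\|g\|_{L^2(t_{j+1},t_j;H^{-1}(\Omega))}$, and
\[
(1-\cR)\tilde w(t)=e^{-tA}(1-\cR)w(0)+\sum_{0\le j<t}e^{-jA}(1-\cR)w_j .
\]
Now \eqref{eq:pt1} follows from \eqref{eq:dich} and the Cauchy--Schwarz inequality.

If $B\sw=(v_1,\boldsymbol v_2,v_3)$, then $g=v_1-\dv\boldsymbol v_2$. Multiply \eqref{eq:pt1} by $\rho(t)^2$, use $\rho(t)^2\le e^{\nu|t-s|/2}\rho(s)^2$, and integrate. This is the first bound in \eqref{eq:w1}. Testing the equation with $\rho^2w$ gives $\|\rho\nabla w\|_Q\lesssim\|B\sw\|_\rho+\|\rho w\|_Q$. By the definition of $B$, the same bound holds for $\tn{\sw}_\rho$. Finally, $\|\rho w\|_Q\lesssim\|\rho\tilde w\|_Q+\rho(T)\|\cR w(T)\|$ by \eqref{eq:dich}. This proves \eqref{eq:w1}. Estimates \eqref{eq:pt2} and \eqref{eq:w2} follow by reversing time.
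\end{proof}

We next show that unstable modes are visible on every set of positive measure. Since the control saturates, we measure them with
\[
\Phi(s):=\min\{s^2,|s|\}.
\]
This function is Lipschitz and satisfies
\begin{equation}\label{eq:Phi}
\Phi(rs)\ge\Phi(r)\Phi(s),\qquad\Phi(r+s)\le4\Phi(r)+4s^2,\qquad s^2\le(1+|s|)\Phi(s).
\end{equation}

\begin{lemma}[observation of unstable modes]\label{lem:obs}
Every eigenfunction of $A$ or $A^*$ is nonzero almost everywhere. Moreover, for $L,m>0$ there is $C>0$ such that
\[
\Phi(\|\zeta\|)\le C\int_I\Phi(e^{tA^*}\zeta),\qquad\|\zeta\|\le C\int_I|e^{tA^*}\zeta|,\qquad\|\zeta\|^2\le C\int_I|e^{tA^*}\zeta|^2
\]
for all $\zeta\in H_-^*$ and all measurable $I\subset(0,L)\times\Omega$ with $|I|\ge m$. The same holds for $A$ and $H_-$.
\end{lemma}
\begin{proof}
A possibly complex eigenfunction $\varphi$ satisfies $|\Delta\varphi|\le C(|\varphi|+|\nabla\varphi|)$. Suppose that its zero set has positive measure. As in \cite{dFG}, consider balls $G_r$ around a density point of that set. The H\"older, Sobolev, and Caccioppoli inequalities give
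\[
\|\varphi\|_{G_r}\le o(1)\big(\|\varphi\|_{G_r}+r\|\nabla\varphi\|_{G_r}\big)\le o(1)\|\varphi\|_{G_{2r}}\qquad\text{as }r\to0 .
\]
Hence $\|\varphi\|_{G_r}=O(r^n)$ for every $n$. By strong unique continuation \cite[Theorem 17.2.6]{Hor}, a solution of the above differential inequality with this property vanishes in the connected set $\Omega$. This is a contradiction.

By \eqref{eq:Phi} and homogeneity, it remains to bound $\int_I\Phi(e^{tA^*}\zeta)$ from below for $\|\zeta\|=1$. If this were impossible, there would be unit vectors $\zeta_n\to\zeta$ and sets $I_n$ with $\chi_{I_n}\rightharpoonup\chi$ weakly-$*$ in $L^\infty$, such that $\int\chi\ge m$ and $\int\chi\,\Phi(e^{tA^*}\zeta)=0$. Thus the finite sum
\[
(e^{tA^*}\zeta)(x)=\sum_{j,l}t^le^{\lambda_jt}\varphi_{jl}(x),
\]
with distinct eigenvalues $\lambda_j$, vanishes on a set of positive measure. By Fubini's theorem and analyticity in $t$, all $\varphi_{jl}$ vanish on a subset of $\Omega$ of positive measure. But for each $j$ that occurs, the nonzero $\varphi_{jl}$ with the largest $l$ is an eigenfunction. This contradicts the first claim.
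\end{proof}

\subsection{Properties of the optimal solution}

\begin{lemma}[uniform bounds]\label{lem:bounds}
Assume \textnormal{(A1)}, \textnormal{(A3)}, and \textnormal{(A4)}, and let $\rho_0(t):=e^{-\mu t}$. Then
\[
\max_{t\in[0,T]}\big(\|\bar y(t)\|+\|\bar p(t)\|\big)\lesssim1,\qquad\tn{\bar\sx}_{\rho_0}^2\lesssim\mu^{-1}.
\]
\end{lemma}
\begin{proof}
Put $z:=\bar y-y^s$, $\xi:=\cR z(T)$, and $\zeta:=\cR^*\bar p(0)$.

\emph{Step 1.} (reduction to $\xi$ and $\zeta$). We have $z(0)=0$, and $\partial_tz+Az=\chi_\omega(\bar u-u^s)$ is bounded. We apply \eqref{eq:pt1} to $z$ and then \eqref{eq:pt2} to $\bar p$, using $|t-s|+T-s\ge T-t$. This gives
\begin{equation}\label{eq:zp}
\|z(t)-e^{(T-t)A}\xi\|\lesssim1,\qquad\|\bar p(t)-e^{tA^*}\zeta\|\lesssim1+e^{-\nu(T-t)/2}\|\xi\| .
\end{equation}
Lemma \ref{lem:obs} therefore yields
\begin{equation}\label{eq:xizeta}
\|\xi\|^2\lesssim1+\int_{T-1}^T\|z\|_{\omega_o}^2\,dt,\qquad
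\|\zeta\|\lesssim1+e^{-\nu T/2}\|\xi\|+\int_0^1\|\bar p\|_{L^1(\omega)}\,dt .
\end{equation}

\emph{Step 2.} (energy inequality). Pointwise in $Q_c$ we have $(\bar p+\alpha\bar u)(v-\bar u)\ge0$ for $v\in[\ta,\tb]$. The choice $v=u^s-\delta\operatorname{sign}\bar p$ shows that $(u^s-\bar u)\bar p\ge\delta|\bar p|-C$. Moreover,
\[
-\frac{d}{dt}(z,\bar p)=(u^s-\bar u,\bar p)_\omega+(z,z+y^s-y_d)_{\omega_o}.
\]
Consequently, for $t_2-t_1\ge1$,
\begin{equation}\label{eq:energy}
\int_{t_1}^{t_2}\big(\|\bar p\|_{L^1(\omega)}+\|z\|_{\omega_o}^2\big)\,dt\lesssim t_2-t_1+\sum_{i=1}^2\|z(t_i)\|\|\bar p(t_i)\| .
\end{equation}

\emph{Step 3.} (bounds for $\xi$ and $\zeta$). For $(t_1,t_2)=(0,T)$ the last sum vanishes, so \eqref{eq:xizeta} gives $\|\xi\|^2+\|\zeta\|\lesssim T$. Inserting this in \eqref{eq:zp}, we find
\begin{align*}
\|z(t)\|\lesssim1,\quad\|\bar p(t)\|&\lesssim1+e^{-\nu t}\|\zeta\|&&\text{for }t\le T/2,\\
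\|z(t)\|+\|\bar p(t)\|&\lesssim1+e^{-\nu(T-t)/2}\|\xi\|&&\text{for }t\ge T/2 .
\end{align*}
For $1\le l\le T/2$ we use \eqref{eq:energy} on $(0,l)$ and on $(T-l,T)$. With \eqref{eq:xizeta} this gives
\[
\|\zeta\|\le C\big(l+e^{-\nu l}\|\zeta\|\big),\qquad\|\xi\|^2\le C\big(l+e^{-\nu l}\|\xi\|^2\big),
\]
where $C$ is independent of $l$. Fix $l\ge1$ with $Ce^{-\nu l}\le1/2$. Then $\|\xi\|+\|\zeta\|\lesssim1$ if $T\ge2l$. For $T<2l$ this follows from the bound by $T$. The first claim is now a consequence of \eqref{eq:zp}. The second follows from the first, \eqref{eq:w1}, \eqref{eq:w2}, and (A3).
\end{proof}

The constraints may be active on almost the whole time interval. The next lemma shows that they cannot be active everywhere at its beginning. Its second step is an intermediate value argument in the spirit of De Giorgi.

\begin{lemma}[inactive set]\label{lem:inactive}
Assume \textnormal{(A1)--(A4)} and $H_-\neq\{0\}$. There are constants $L\ge1$ and $m>0$ such that, for $T\ge L$, the set
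\[
I:=\{(t,x)\in(0,L)\times\omega:\ \ta+\delta/4\le\bar u(t,x)\le\tb-\delta/4\}
\]
has measure at least $m$.
\end{lemma}
\begin{proof}
\emph{Step 1.} (a mean value of $\bar u$). For large $s>0$, the compact operator $(s+A^*)^{-1}$ on $L^2(\Omega)$ preserves positivity by the weak maximum principle. Since $A^*$ has an eigenvalue with negative real part, its spectral radius exceeds $1/s$ when $s$ is large. By the Krein--Rutman theorem \cite[Theorem 19.2]{Dei}, this spectral radius is an eigenvalue with a nonnegative eigenfunction $\varphi$. Thus $A^*\varphi=\lambda\varphi$ with $\lambda<0$, and $\varphi>0$ almost everywhere by Lemma \ref{lem:obs}. Testing the equation for $\bar y-y^s$ with $e^{\lambda t}\varphi$ gives
\[
\int_0^L\!\!\int_\omega e^{\lambda t}\varphi\,(\bar u-u^s)\,dx\,dt=e^{\lambda L}(\bar y(L)-y^s(L),\varphi).
\]
By Lemma \ref{lem:bounds} the right-hand side is $O(e^{\lambda L})$. Let $\mathfrak m$ be the probability measure on $(0,L)\times\omega$ with density proportional to $e^{\lambda t}\varphi$. The normalizing mass is bounded below for $L\ge1$. We can therefore fix $L$ such that
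\begin{equation}\label{eq:mean}
\ta+\delta/2\le\int\bar u\,d\mathfrak m\le\tb-\delta/2 .
\end{equation}

\emph{Step 2.} (compactness). Suppose that $|I_n|\to0$ for a sequence of problems with horizons $T_n\ge L$ and the same $M,\delta$. By Lemma \ref{lem:bounds} and the energy estimate for \eqref{eq:adjoint} on $(0,L)$, the adjoint states are bounded in $W(0,L)$. By the Aubin--Lions lemma, a subsequence converges almost everywhere to some $p\in W(0,L)$. The function $u:=\Lambda(p)$ satisfies \eqref{eq:mean}. By Fatou's lemma, the set $\{\ta+\delta/4<u<\tb-\delta/4\}$ has measure zero.

Let $\Psi$ be a Lipschitz function that equals $0$ on $(-\infty,\ta+\delta/4]$ and $1$ on $[\tb-\delta/4,\infty)$. Then $\Psi(u)$ belongs to $L^2(0,L;H^1(\omega))\cap C([0,L];L^2(\omega))$ and takes only the values $0$ and $1$. Its spatial gradient vanishes, so by (A2) it is constant in space for almost every $t$. By continuity it is also constant in time. Hence either $u\le\ta+\delta/4$ almost everywhere or $u\ge\tb-\delta/4$ almost everywhere. Both contradict \eqref{eq:mean}.
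\end{proof}

\subsection{Weighted stability}

For a perturbation $\se=(\sw,\sq)\in Y^2$ of $\bar\sx$ we write
\[
v:=\Lambda(\bar p+q)-\bar u,\qquad n(\se):=\|\cR^*q(0)\| .
\]
Note that $-vq=|vq|\ge\alpha v^2$ in $Q_c$. The weighted counterpart of \eqref{eq:monotone} is
\[
\mathcal E_\rho(\se)^2:=\|B\sw\|_\rho^2+\|B^\dagger\sq\|_\rho^2+\|\rho w\|_{Q_o}^2+\int_{Q_c}\rho^2|vq| .
\]
We keep the product $|vq|$ because, unlike $v^2$, it continues to grow when the control saturates.

\begin{lemma}[coercivity]\label{lem:coercive}
Assume \textnormal{(A1)--(A4)}. For all $\se=(\sw,\sq)\in Y^2$,
\begin{gather}
\tn{\sw}_\rho+\|F(\bar\sx+\se)\|_\rho\lesssim\mathcal E_\rho(\se),\label{eq:c1}\\
\rho(0)^2\Phi(n(\se))\lesssim\mathcal E_\rho(\se)^2,\label{eq:c2}\\
\tn{\se}_\rho^2\lesssim(1+n(\se))\,\mathcal E_\rho(\se)^2 .\label{eq:c3}
\end{gather}
\end{lemma}
\begin{proof}
Lemma \ref{lem:obs} on $(T-1,T)\times\omega_o$ gives $\rho(T)\|\cR w(T)\|\lesssim\|\rho w\|_{Q_o}+\|\rho\tilde w\|_Q$. Together with \eqref{eq:w1}, this bounds $\tn{\sw}_\rho$. Since $F(\bar\sx)=0$,
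\begin{equation}\label{eq:F}
F(\bar\sx+\se)=(r_1,r_2):=\big(B\sw-(\chi_\omega v,0,0),\ B^\dagger\sq-(\chi_{\omega_o}w,0,0)\big),
\end{equation}
and \eqref{eq:c1} follows.

Estimate \eqref{eq:c2} is trivial if $H_-=\{0\}$. Otherwise take $L$ and $I$ from Lemma \ref{lem:inactive}. For $t\le L$ we have $\rho(t)\eqsim\rho(0)$. If $T<L$, the energy estimate gives $\rho(0)\|q(0)\|\lesssim\|B^\dagger\sq\|_\rho$, which suffices. Let $T\ge L$. On $I$, the value $-\bar p/\alpha=\bar u$ has distance at least $\delta/4$ from both bounds. Hence $|v|\ge\min\{|q|/\alpha,\delta/4\}$, and so $|vq|\gtrsim\Phi(q)$ on $I$. Lemma \ref{lem:obs}, \eqref{eq:Phi}, and \eqref{eq:w2} now yield
\[
\Phi(n(\se))\lesssim\int_I\Phi(q-\hat q)\lesssim\int_I\big(|vq|+\hat q^2\big)\lesssim\rho(0)^{-2}\mathcal E_\rho(\se)^2 .
\]
Finally, \eqref{eq:c3} follows from \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:w2}, and the last inequality in \eqref{eq:Phi}.
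\end{proof}

\begin{proposition}[conditional estimates]\label{prop:cond}
Assume \textnormal{(A1)--(A4)}. There is $c_0>0$, independent of $\mu$, with the following property. If $\se\in Y^2$ satisfies
\begin{equation}\label{eq:cond}
\mu^2(1+n(\se))\le c_0,
\end{equation}
then, for every $\mu$-weight $\rho$,
\begin{equation}\label{eq:stab}
\tn{\se}_\rho\lesssim(1+n(\se))\,\|F(\bar\sx+\se)\|_\rho .
\end{equation}
If, in addition, $(F(\bar\sx+\se),\Theta\sz_h)_{V\times V}=0$ for all $\sz_h\in X_h$, then
\begin{equation}\label{eq:cea}
\mathcal E_\rho(\se)\lesssim\inf_{\sz_h\in X_h}\tn{\se-\sz_h}_\rho .
\end{equation}
\end{proposition}
\begin{proof}
Abbreviate $\mathcal E:=\mathcal E_\rho(\se)$ and $F:=(r_1,r_2)$ as in \eqref{eq:F}. The product rule gives
\begin{equation}\label{eq:product}
B(\rho^2\sw)=\rho^2B\sw+(2\rho\rho'w,0,0),\qquad B^\dagger(\rho^2\sq)=\rho^2B^\dagger\sq-(2\rho\rho'q,0,0).
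\end{equation}
Using \eqref{eq:green} in the first line and Young's inequality in the other two, we obtain
\begin{align*}
(r_1,E_0(\rho^2\sq))_V-(r_2,E_T(\rho^2\sw))_V&=\int_{Q_c}\rho^2|vq|+\|\rho w\|_{Q_o}^2-2(\rho\rho'w,q)_Q,\\
(r_1,B(\rho^2\sw))_V&\ge\tfrac12\|B\sw\|_\rho^2-\tfrac12\|\rho v\|_{Q_c}^2-2\mu\|r_1\|_\rho\|\rho w\|_Q,\\
(r_2,B^\dagger(\rho^2\sq))_V&\ge\tfrac12\|B^\dagger\sq\|_\rho^2-\tfrac12\|\rho w\|_{Q_o}^2-2\mu\|r_2\|_\rho\|\rho q\|_Q .
\end{align*}
Multiply the second line by $\alpha$ and add all three. Each term caused by $\rho'$ contains one of the factors $\|\rho w\|_Q$, $\|r_1\|_\rho$, $\|r_2\|_\rho$, and these are bounded by $\mathcal E$ in view of \eqref{eq:c1}. Since $\alpha v^2\le|vq|$, it follows that
\begin{equation}\label{eq:key}
\mathcal E^2\lesssim|(F,\Theta(\rho^2\se))_{V\times V}|+\mu\,\mathcal E\tn{\se}_\rho .
\end{equation}
By \eqref{eq:c3} and \eqref{eq:cond} we have $\mu\tn{\se}_\rho\lesssim\sqrt{c_0}\,\mathcal E$. The last term in \eqref{eq:key} can thus be absorbed if $c_0$ is small. From \eqref{eq:trace} we know that $\|\Theta\sz\|_{1/\rho}\lesssim\tn{\sz}_{1/\rho}$ for $\sz\in Y^2$. Hence $\mathcal E^2\lesssim\|F\|_\rho\tn{\se}_\rho$, and \eqref{eq:c3} gives \eqref{eq:stab}.

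Under the additional hypothesis we may subtract $I_h(\rho^2\sz_h)\in X_h$ from $\rho^2\se$ in \eqref{eq:key}. By Lemma \ref{lem:interp},
\[
\tn{\rho^2\se-I_h(\rho^2\sz_h)}_{1/\rho}\lesssim\tn{\se-\sz_h}_\rho+\mu\tn{\sz_h}_\rho\lesssim\tn{\se-\sz_h}_\rho+\mu\tn{\se}_\rho .
\]
With \eqref{eq:c1} we obtain $\mathcal E\lesssim\tn{\se-\sz_h}_\rho+\sqrt{c_0}\,\mathcal E$. This proves \eqref{eq:cea} for small $c_0$.
\end{proof}

\subsection{A priori and a posteriori error estimates}

It remains to verify \eqref{eq:cond} for the discretization error. No resolution condition is needed for this. The reason is that \eqref{eq:cond} allows $n$ to be of order $\mu^{-2}$, while comparison with the zero function already bounds it by a multiple of $\mu^{-1}$.

\begin{theorem}[uniform and local error estimates]\label{thm:main}
Assume \textnormal{(A1)--(A4)}. There are constants $\mu\in(0,1]$ and $C>0$ with the following property. For every $T\ge1$, every space $X_h=Y(\mathscr T)^2$ as in section \ref{sec:spaces}, and every $\mu$-weight $\rho$, the solution of \eqref{eq:method_par} satisfies
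\begin{equation}\label{eq:apriori}
\|\rho(\bar u-u_h)\|_{Q_c}+\tn{\bar\sx-\sx_h}_\rho\le C\inf_{\sz_h\in X_h}\tn{\bar\sx-\sz_h}_\rho
\end{equation}
and
\begin{equation}\label{eq:aposteriori}
C^{-1}\eta_\rho\le\|\rho(\bar u-u_h)\|_{Q_c}+\tn{\bar\sx-\sx_h}_\rho\le C\eta_\rho .
\end{equation}
Both $\mu$ and $C$ depend only on $\Omega,\omega,\omega_o,\beta,c,\ta,\tb,\alpha,M,\delta,k$, and the shape regularity.
\end{theorem}
\begin{proof}
\emph{Step 1.} (a homotopy). For $s\in[0,1]$ let $\sz_h(s)\in X_h$ solve
\[
\big(F((1-s)\bar\sx+\sz_h(s)),\Theta\sz_h\big)_{V\times V}=0\qquad\forall\sz_h\in X_h .
\]
By the proof of Theorem \ref{thm:abstract}, this equation is strongly monotone uniformly in $s$, with a constant that may depend on $T$. It is also Lipschitz in $s$ and in the unknown. Hence $\sz_h(s)$ exists, is unique, and is continuous in $s$. The path $\se(s):=\sz_h(s)-s\bar\sx$ satisfies $\se(0)=0$ and $\se(1)=\sx_h-\bar\sx$. Every $\se(s)$ has the orthogonality property required for \eqref{eq:cea}.

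\emph{Step 2.} (choice of $\mu$). Suppose that $\se(s)$ satisfies \eqref{eq:cond}. We apply \eqref{eq:c2} and \eqref{eq:cea} with $\rho=\rho_0$ and $\sz_h=\sz_h(s)$, and then Lemma \ref{lem:bounds}:
\[
\Phi\big(n(\se(s))\big)\lesssim\mathcal E_{\rho_0}(\se(s))^2\lesssim\tn{\bar\sx}_{\rho_0}^2\lesssim\mu^{-1}.
\]
Thus $1+n(\se(s))\le C_0/\mu$, with $C_0\ge1$ independent of $\mu$. Fix $\mu\in(0,\nu/4]$ such that $C_0\mu<c_0$. We have shown that the continuous function $s\mapsto1+n(\se(s))$ takes no value in the nonempty interval $(C_0/\mu,c_0/\mu^2]$. It starts at $1$, so
\[
1+n(\sx_h-\bar\sx)\le C_0/\mu .
\]

\emph{Step 3.} (conclusion). The error $\se=\sx_h-\bar\sx$ satisfies \eqref{eq:cond}. Hence Proposition \ref{prop:cond} applies to it for every $\mu$-weight. Recall that $|\bar u-u_h|\le|\bar p-p_h|/\alpha$. Estimate \eqref{eq:apriori} follows from \eqref{eq:c3} and \eqref{eq:cea}. The upper bound in \eqref{eq:aposteriori} is \eqref{eq:stab}, and the lower bound follows from \eqref{eq:F} and \eqref{eq:trace}.
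\end{proof}

\section{Examples}\label{sec:examples}

\subsection{An exponential barrier for discretize-then-optimize}

Let
\begin{equation}\label{eq:example}
\begin{gathered}
\Omega=\omega=\omega_o=(0,\pi),\qquad A=-\partial_{xx}-2,\qquad\alpha=1,\qquad\tb=-\ta=5,\\
y_0=\sin x,\qquad f=2e^{-t}\sin x,\qquad y_d=0 .
\end{gathered}
\end{equation}
The eigenvalues of $A$ are $-1,2,7,\dots$. The control $u^s=-4e^{-t}\sin x$ has the state $e^{-t}\sin x$, so (A1)--(A4) hold uniformly in $T$. Let $\mathscr T$ have $N$ elements of diameter at most $h$, and let $Y_h=Y(\mathscr T)$ be the full Lagrange space. In \eqref{eq:dto} we allow any control space and any test space $V_h\supseteq BY_h$, such as discontinuous piecewise polynomials of degree $k$. Then $\Theta_h=B$ on $Y_h$, and \eqref{eq:dto} is the discrete state equation of \cite{GS23}.

\begin{theorem}[exponential barrier]\label{thm:barrier}
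Consider \eqref{eq:example}. There are $C,\kappa,T_0>0$, depending only on $k$ and the shape regularity, such that the following holds for $T\ge T_0$.
\begin{itemize}
\item[\textnormal{(i)}] The optimal control satisfies $\|\bar u\|_Q\ge3$, and the exact state of every control with $\|u\|_Q\le1$ satisfies $\|y(T)\|\ge e^T$.
\item[\textnormal{(ii)}] The method of section \ref{sec:dto} gives $\|u_h^\circ\|_Q+\|y_h^\circ\|_Q\le C(h^k+N^{2k+2}e^{-\kappa T})$.
\item[\textnormal{(iii)}] The method \eqref{eq:method_par} gives $\|\bar u-u_h\|_Q+\tn{\bar\sx-\sx_h}_1\le Ch^k$.
\end{itemize}
In particular, if $2Ch^k\le1$ and $2CN^{2k+2}\le e^{\kappa T}$, then $\|\bar u-u_h^\circ\|_Q\ge2$.
\end{theorem}
\begin{proof}
Put $\psi:=e^{-t}\sin x$, $\sv:=(\psi,\partial_x\psi)$, and $\ell(\sw):=(w(T),\sin x)$. We have $B^\dagger\sv=(0,0,e^{-T}\sin x)$, so \eqref{eq:green} gives
\begin{equation}\label{eq:moment}
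(B\sw,E_0\sv)_V=e^{-T}\ell(\sw)\qquad\forall\sw\in Y .
\end{equation}

\emph{Step 1.} (proof of (i)). For the exact state of a control $u$, \eqref{eq:moment} reads
\[
e^{-T}(y(T),\sin x)=\frac\pi2+(u+2\psi,\psi)_Q\ge\pi-\frac\pi2e^{-2T}-\frac{\sqrt\pi}2\|u\|_Q .
\]
For $\|u\|_Q\le1$ the right-hand side exceeds $2>\|\sin x\|$. For $u=\bar u$ the left-hand side tends to zero by Lemma \ref{lem:bounds}, so $\liminf_{T\to\infty}\|\bar u\|_Q\ge2\sqrt\pi>3$.

\emph{Step 2.} (discrete inf-sup constant). Let $\sw\in Y_h$. By \eqref{eq:w1},
\[
\big\|w-\tfrac2\pi\ell(\sw)e^{t-T}\sin x\big\|_Q\lesssim\|B\sw\|_V .
\]
For almost every $x$, the mesh cuts $(T-1,T)\times\{x\}$ into at most $N$ intervals, of lengths $l_j$. On each of them $w$ is a polynomial of degree at most $k$ in $t$. The derivative of order $k+1$ of $e^{t-T}$ is at least $1/e$ there. Testing with the Legendre polynomial of degree $k+1$ and using Rodrigues' formula shows that the squared $L^2$ distance of $e^{t-T}$ from such polynomials is $\gtrsim l_j^{2k+3}$. Since $\sum_jl_j^{2k+3}\ge N^{-2k-2}$, we get $|\ell(\sw)|\lesssim N^{k+1}\|B\sw\|_V$. By \eqref{eq:w1} again,
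\begin{equation}\label{eq:discinfsup}
\tn{\sw}_1\lesssim N^{k+1}\|B\sw\|_V\qquad\forall\sw\in Y_h .
\end{equation}

\emph{Step 3.} (an auxiliary projection). Define $a(\sy,\sw):=(B\sy,B\sw)_V+\ell(\sy)\ell(\sw)$. For every $\kappa$-weight we have $|a(\sy,\sw)|\lesssim\tn{\sy}_\rho\tn{\sw}_{1/\rho}$. By \eqref{eq:w1}, \eqref{eq:product}, and Lemma \ref{lem:interp}, we can fix $\kappa\in(0,\nu/4]$ so small that
\[
a(\sw,I_h(\rho^2\sw))\gtrsim\tn{\sw}_\rho^2\qquad\forall\sw\in Y_h .
\]
The $a$-orthogonal projection onto $Y_h$ is therefore uniformly bounded in $\tn{\cdot}_\rho$. Let $\sg_h$ be the projection of $\sg:=(0,\partial_x\psi)$. The weights $\rho=1$ and $\rho=e^{\kappa(t-T)}$ give, respectively,
\begin{equation}\label{eq:g}
\tn{\sg-\sg_h}_1\lesssim h^k,\qquad|\ell(\sg_h)|\lesssim\tn{\sg_h}_\rho\lesssim\tn{\sg}_\rho\lesssim e^{-\kappa T}.
\end{equation}

\emph{Step 4.} (proof of (ii)). The load is $\sff=(2\psi,0,\sin x)=E_0\sv-B\sg$, and $\ell(\sg)=0$. Let $\sy_h^0$ solve \eqref{eq:dto} with the zero control. By \eqref{eq:moment} and the definition of $\sg_h$,
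\[
(B(\sy_h^0+\sg_h),B\sw)_V=\big(e^{-T}-\ell(\sg_h)\big)\ell(\sw)\qquad\forall\sw\in Y_h .
\]
Choose $\sw=\sy_h^0+\sg_h$. Then \eqref{eq:discinfsup} and \eqref{eq:g} yield $\tn{\sy_h^0+\sg_h}_1\lesssim N^{2k+2}e^{-\kappa T}$. The first component of $\sg$ vanishes, so $\|y_h^0\|_Q\lesssim h^k+N^{2k+2}e^{-\kappa T}$. Now (ii) follows from $J(\sy_h^\circ,u_h^\circ)\le J(\sy_h^0,0)$.

\emph{Step 5.} (proof of (iii)). The optimality system without constraints is solved by $p=\theta(t)\sin x$ and $y=-(\theta'+\theta)\sin x$, where
\[
\theta(t)=2e^{-t}+c_1e^{-\sqrt2t}-c_2e^{-\sqrt2(T-t)}.
\]
The coefficients are determined by $c_2=2e^{-T}+c_1e^{-\sqrt2T}$ and $(\sqrt2-1)c_1+(\sqrt2+1)e^{-\sqrt2T}c_2=1$. For $T\ge1$ this gives $0<c_1<\sqrt2+1$ and $0<c_2<2$. Hence $|\theta|<5$, and this pair also solves the constrained system. Its Sobolev norms of every order on $Q$ are bounded independently of $T$. Thus (iii) follows from \eqref{eq:apriori} by interpolation.
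\end{proof}

\subsection{Computing the initial part of the control}

Let $\mu$ be as in Theorem \ref{thm:main}, and let $s\in(0,k]$ and $h\in(0,1)$. Consider a shape-regular mesh with
\[
h_K\eqsim\min\{1,h\,e^{\mu t_K/(2s)}\},
\]
where $t_K$ is the smallest time in $\overline K$. Let $Y(\mathscr T)$ be spanned by the basis functions whose nodes satisfy $t\le t_h:=2s|\log h|/\mu$. Elements outside their supports do not enter \eqref{eq:method_par}.

\begin{corollary}[dimension independent of the horizon]\label{cor:cost}
Assume \textnormal{(A1)--(A4)}. Suppose that all components of $\bar\sx$ are bounded by $M_s$ in $H^{1+s}((t,t+1)\times\Omega)$ for $0\le t\le T-1$. Then, with constants that also depend on $s$,
\[
\dim X_h\lesssim h^{-(d+1)},\qquad\|\bar u-u_h\|_{(0,1)\times\omega}+\tn{\bar\sx-\sx_h}_{\rho_0}\lesssim M_sh^s .
\]
\end{corollary}
\begin{proof}
The dimension is at most a multiple of $\sum_{j\ge0}(he^{\mu j/(2s)})^{-(d+1)}$. In \eqref{eq:apriori} take $\rho=\rho_0$, and let $\sz_h$ be the Scott--Zhang interpolant \cite{SZ} of $\bar\sx$ with all coefficients at $t>t_h$ set to zero. The elements contained in $\{t\le t_h\}$ contribute at most a multiple of $M_s^2\sum_{j\ge0}e^{-2\mu j}h^{2s}e^{\mu j}$ to $\tn{\bar\sx-\sz_h}_{\rho_0}^2$. All other elements satisfy $t_K\ge t_h-C$ and $h_K\eqsim1$. By local stability of the interpolant, they contribute at most a multiple of $M_s^2e^{-2\mu t_h}=M_s^2h^{4s}$.
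\end{proof}

This is the accuracy and the dimension of a uniform mesh for the horizon $T=1$.

\subsection{On the assumptions}

We close by showing that (A1), (A2), and (A4) reflect properties of the continuous problem.

\begin{remark}[Slater condition]
Under (A1) and (A3), condition (A4) holds whenever $y_0$ is an interior point of the set of initial values that can be kept bounded. More precisely, suppose that each initial value within distance $r$ of $y_0$ has an admissible control whose state is bounded by $M'$. The constant control $(\ta+\tb)/2$ has a trajectory $y^c$ with $(1-\cR)y^c(0)=0$ and $\cR y^c(T)=0$. It is uniformly bounded by the proof of Lemma \ref{lem:dich}. For a small $s>0$, independent of $T$, we can write $y_0=(1-s)y_0'+sy^c(0)$ with $\|y_0'-y_0\|\le r$. The corresponding convex combination of controls satisfies (A4) with $\delta=s(\tb-\ta)/2$ and a suitably enlarged $M$.
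\end{remark}

\begin{remark}[spectrum and control region]
The stability estimate \eqref{eq:stab} with $\rho=1$ fails if either (A1) or (A2) is dropped. Let $\Omega=\omega_o=(0,\pi)$, $\alpha=1$, $\tb=-\ta=1$, and $T\ge4$. We prescribe $\bar y=0$ and $\bar p$, and define $y_0:=0$, $f:=-\chi_\omega\Lambda(\bar p)$, and $y_d:=\partial_t\bar p-A\bar p$. The perturbations have the form $\se=(0,(q,\partial_xq))$.

For (A2), take $A=-\partial_{xx}-2$, $\omega=(\frac\pi8,\frac{3\pi}8)\cup(\frac{5\pi}8,\frac{7\pi}8)$, and $\bar p=4\min\{1,T-t\}\sin2x$. Since $f$ is odd about $\pi/2$, (A4) holds with $u^s=0$. For $q=se^{-t}\sin x$ with $0<s\le1$, the control does not change before $T-1$. Hence $\|F(\bar\sx+\se)\|_1\lesssim se^{-T}$, whereas $\tn{\se}_1\eqsim s$.

For (A1), take $A=-\partial_{xx}-4$, $\omega=(\frac\pi4,\frac{3\pi}4)$, and $\bar p=\theta(t)\sin x$. Here $\theta$ is piecewise affine with values $0,0,4,4,0$ at $t=0,1,2,T-1,T$. Let $u^s$ vanish for $t>1$ and equal a constant for $t<1$, chosen so that $(u^s-\bar u,e^{-3t}\sin x)_{Q_c}=0$. This constant has modulus less than $1/2$. The coefficient of $\sin x$ in $y^s$ is then bounded, and that of the neutral mode $\sin2x$ vanishes by symmetry. So (A4) holds. Let $q$ be $\sin2x$ times the symmetric hat function of height one on $(2,T-1)$. The control does not change, and $\|F(\bar\sx+\se)\|_1\eqsim T^{-1/2}$, whereas $\tn{\se}_1\eqsim T^{1/2}$.
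\end{remark}

\begin{thebibliography}{99}

\bibitem{BP}
{\sc T.~Breiten and L.~Pfeiffer}, {\em On the turnpike property and the receding-horizon method for linear-quadratic optimal control problems}, SIAM J. Control Optim., 58 (2020); arXiv:1811.02421.

\bibitem{Bur13}
{\sc E.~Burman}, {\em Stabilized finite element methods for nonsymmetric, noncoercive, and ill-posed problems. Part I: Elliptic equations}, SIAM J. Sci. Comput., 35 (2013), pp.~A2752--A2780.

\bibitem{dFG}
{\sc D.~G. de~Figueiredo and J.-P. Gossez}, {\em Strict monotonicity of eigenvalues and unique continuation}, Comm. Partial Differential Equations, 17 (1992), pp.~339--346.

\bibitem{Dei}
{\sc K.~Deimling}, {\em Nonlinear Functional Analysis}, Springer, Berlin, 1985.

\bibitem{DG11}
{\sc L.~Demkowicz and J.~Gopalakrishnan}, {\em A class of discontinuous Petrov--Galerkin methods. II. Optimal test functions}, Numer. Methods Partial Differential Equations, 27 (2011), pp.~70--105.

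\bibitem{FF}
{\sc T.~F\"uhrer and F.~Fuica}, {\em A DPG method for linear quadratic optimal control problems}, arXiv:2308.09169, 2023.

\bibitem{FK21}
{\sc T.~F\"uhrer and M.~Karkulik}, {\em Space-time least-squares finite elements for parabolic equations}, Comput. Math. Appl., 92 (2021), pp.~27--36.

\bibitem{FK23}
{\sc T.~F\"uhrer and M.~Karkulik}, {\em Least-squares finite elements for distributed optimal control problems}, Numer. Math., 154 (2023); arXiv:2210.16377.

\bibitem{GS21}
{\sc G.~Gantner and R.~Stevenson}, {\em Further results on a space-time FOSLS formulation of parabolic PDEs}, ESAIM Math. Model. Numer. Anal., 55 (2021), pp.~283--299.

\bibitem{GS23}
{\sc G.~Gantner and R.~Stevenson}, {\em Applications of a space-time FOSLS formulation for parabolic PDEs}, IMA J. Numer. Anal., doi:10.1093/imanum/drad012; arXiv:2208.09616.

\bibitem{GKVW}
{\sc F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner}, {\em Quasi-best approximation in optimization with PDE constraints}, Inverse Problems, 36 (2020); arXiv:1904.07049.

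\bibitem{GQ14}
{\sc J.~Gopalakrishnan and W.~Qiu}, {\em An analysis of the practical DPG method}, Math. Comp., 83 (2014), pp.~537--552.

\bibitem{GSS19}
{\sc L.~Gr\"une, M.~Schaller, and A.~Schiela}, {\em Sensitivity analysis of optimal control for a class of parabolic PDEs motivated by model predictive control}, SIAM J. Control Optim., 57 (2019), pp.~2753--2774.

\bibitem{GSS22}
{\sc L.~Gr\"une, M.~Schaller, and A.~Schiela}, {\em Efficient model predictive control for parabolic PDEs with goal oriented error estimation}, SIAM J. Sci. Comput., 44 (2022); arXiv:2007.14446.

\bibitem{Hen}
{\sc D.~Henry}, {\em Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, Berlin, 1981.

\bibitem{Hin05}
{\sc M.~Hinze}, {\em A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl., 30 (2005), pp.~45--61.

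\bibitem{Hor}
{\sc L.~H\"ormander}, {\em The Analysis of Linear Partial Differential Operators III}, Springer, Berlin, 1985.

\bibitem{HFH}
{\sc T.~J.~R. Hughes, L.~P. Franca, and G.~M. Hulbert}, {\em A new finite element formulation for computational fluid dynamics: VIII. The Galerkin/least-squares method for advective-diffusive equations}, Comput. Methods Appl. Mech. Engrg., 73 (1989), pp.~173--189.

\bibitem{NS74}
{\sc J.~A. Nitsche and A.~H. Schatz}, {\em Interior estimates for Ritz--Galerkin methods}, Math. Comp., 28 (1974), pp.~937--958.

\bibitem{SZ}
{\sc L.~R. Scott and S.~Zhang}, {\em Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990), pp.~483--493.

\bibitem{TZ}
{\sc E.~Tr\'elat and E.~Zuazua}, {\em Turnpike in optimal control and beyond: a survey}, arXiv:2503.20342, 2025.

\bibitem{Tro}
{\sc F.~Tr\"oltzsch}, {\em Optimal Control of Partial Differential Equations}, Grad. Stud. Math. 112, American Mathematical Society, Providence, RI, 2010.

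\end{thebibliography}

\end{document}
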